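# Aligning Points to Pixels: Bundle Adjustment and Camera Pose in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that globally minimizes a sum of $n$ non-convex fitting errors over a constant number of parameters. Its exponent in $n$ does not depend on the number of parameters. It depends only on how many candidates are needed to approximate the *denominators* of the errors simultaneously.

The main application is bundle adjustment, in which both the cameras and $n$ scene points are unknown. For every fixed number of views and every log-Lipschitz loss, we compute a $(1+\varepsilon)$-approximation to the global minimum of the reprojection error in time near-linear in $n$. Nothing is assumed about the noise, the outliers or the shape of the scene. It suffices that the field of view is bounded, the cameras are well conditioned and separated, and every point is seen in all views. For two calibrated views, the conditions on the cameras hold without loss of generality.

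For the Perspective-n-Point problem with its true reprojection error, no such conditions are needed, and we find the least-squares optimum to $b$ bits in time near-linear in $n$ and polynomial in $b$. Finally, bundle adjustment has no nontrivial coresets, and dropping the visibility condition would give a near-linear algorithm for 3SUM.

**Index Terms:** Approximation algorithms, non-convex optimization, bundle adjustment, PnP, M-estimators.

## 1 Introduction

We begin with a general optimization problem and then describe two instances from computer vision.

**Minimizing sums of ratios.** The input is a set of $n$ error functions of a query $x\in\mathbb R^k$, where $k$ is constant. Each squared error is comparable to a ratio of two polynomials. We seek the query that minimizes the total loss, subject to polynomial constraints such as membership in the rotation group.

**Camera pose.** We write a pixel as a vector $u\in\mathbb R^3$ with $u_3=1$, and let $\mathrm{proj}(y)=y/y_3$. In the Perspective-n-Point (PnP) problem we are given points $p_1,\dots,p_n\in\mathbb R^3$ and pixels $u_1,\dots,u_n$. The goal is to minimize
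$$\sum_{i=1}^n\rho\big(\|\mathrm{proj}(Rp_i-t)-u_i\|\big)\tag{1}$$
over the rotations $R$ and translations $t$ that put every point in front of the camera. For $\rho(y)=y^2$ this is maximum likelihood estimation under Gaussian pixel noise.

Motivated by this problem, Jubran and Feldman [1] studied the distance from each point to its corresponding line. They obtained a constant-factor approximation in the plane. They left higher dimensions open, and noted that applications may call for errors measured in the image, as in (1).

**Bundle adjustment.** Now the points are unknown too. There are $m$ cameras, each with a matrix $M_j\in\mathbb R^{3\times3}$ and a center $c_j\in\mathbb R^3$. A camera is *calibrated* if $M_j$ is a rotation. The $i$th *track* consists of a set $V_i\subseteq[m]$ of views and a pixel $u_{ij}$ for each $j\in V_i$. The goal is to minimize
$$\sum_{i=1}^n\sum_{j\in V_i}\rho\big(\|\mathrm{proj}(M_j(p_i-c_j))-u_{ij}\|\big)\tag{2}$$
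over both the cameras and the points $p_1,\dots,p_n$. This is the standard objective of 3D reconstruction [3]. As usual, the depths in (2) must be nonzero, but their signs are not constrained.

### 1.1 Generalizations

**Outliers.** The loss $\rho$ may be any log-Lipschitz function. Examples are powers of the error and the Huber, Tukey and truncated quadratic M-estimators.

**Unknown calibration.** The cameras may range over a set defined by a constant number of polynomial conditions. This allows, for example, an unknown focal length.

**Missing observations.** A track need not appear in every view, provided that three of its cameras are far from collinear.

### 1.2 Our contribution

**Simultaneous approximation of denominators.** The method of [1] constructs a candidate set that approximates every error simultaneously. That set has $O(n^3)$ members in the plane. We show that it suffices to approximate the denominators simultaneously. If every $t$ denominators can be approximated by about $t^a$ candidates, then the whole problem can be solved in about $n^a$ time. The algorithm does not need to know these candidates.

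**Near-linear algorithms.** We prove that $a=1$ for both (1) and (2). For PnP the reason is that three-dimensional polytopes have linear complexity. For bundle adjustment the reason is that a track becomes degenerate only when all its viewing lines approach the baseline.

| Problem | Loss | Guarantee | Time | Theorem |
|---|---|---|---|---|
| Bundle adjustment, fixed $m$ | any | factor $1+\varepsilon$ | $n\cdot\mathrm{poly}(L,b,\log n,\kappa,1/\varepsilon)$ | 9 |
| PnP | any | factor $1+\varepsilon$ | $n\cdot\mathrm{poly}(L,b,\log n,1/\varepsilon)$ | 10 |
| PnP | squares | additive $2^{-b}$ | $n\cdot\mathrm{poly}(L,b,\log n)$ | 10 |
| Relative pose, spherical Sampson error | squares | additive $2^{-b}$ | $n\cdot\mathrm{poly}(L,b,\log n)$ | 10 |

*Table 1. Here $L$ is the bit length of the input numbers, $b$ is the precision in bits, and $\kappa$ is the regularity parameter of Section 5.1. "Any" refers to Definition 1.*

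**Limits.** Every coreset for two-view bundle adjustment may have to contain the entire input. With arbitrary missing observations, three views already encode 3SUM. See Proposition 11.

## 2 Related Work

**Sums of non-convex functions.** Vigneron [4] gave an approximation scheme for sums of algebraic functions. Ask, Enqvist and Kahl [5] treated truncated least squares. In both works the exponent of $n$ grows with the number of parameters, which is $6m-7$ for calibrated bundle adjustment once the points are eliminated. Semidefinite hierarchies for sums of ratios appear in [6].

**Global solvers in vision.** Branch and bound is a standard route to global optimality [7]; see the survey [9]. Newton-PnP [2] minimizes squared point-to-line distances, assuming that a relaxation is tight. The recent solver PnP\* [8] treats the maximum likelihood objective by a semidefinite relaxation that is exact under moderate noise. Structure from motion with missing data is NP-hard when the number of views is unbounded [10]. We know of no earlier near-linear algorithm with a worst-case approximation factor for (1), or for (2) even with two views.

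**Coresets.** Zhang and Chin [11] gave coresets for the maximum error in triangulation, where the cameras are known. When all denominators are constant, our sampling step is essentially known from sensitivity bounds for losses of polynomial growth [12, 13]. Our proof of that step uses outlier removal in the style of [14].

**Borrowed tools.** Our tree combines randomized incremental construction [16], random shifting [17], and a determinant argument familiar from online row sampling [18]. Summing local expansions along a tree comes from the fast multipole method [15]. Piecewise Taylor expansions were used in [21] to find equilibria of potentials to high precision. The covers in Lemma 4 are related to Macbeath-region covers [20] and approximate Voronoi diagrams [19]. Lemma 8 is a multi-view, approximate counterpart of Oliensis's two-view formula [22].

## 3 Optimization Framework

An *$L$-bit number* is an integer multiple of $2^{-L}$ of absolute value at most $2^L$. Input polynomials have constant degree, a constant number of variables, and $L$-bit coefficients. A set is *simple* if it is defined by a first-order formula of constant length in such polynomials.

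We count bit operations, and outputs are real algebraic numbers. The notation $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on these constants, on $m$, and on the integer $r\ge1$ below.

**Definition 1 (Loss).** A *loss of precision $b$* is a non-decreasing function $\rho:[0,\infty)\to(0,\infty)$ that is constant on $[0,2^{-b}]$ and on $[2^b,\infty)$, and is $r$-log-Lipschitz [1]. The last condition means that $\rho(cy)\le c^r\rho(y)$ for all $c\ge1$ and $y\ge0$.

Any nonzero log-Lipschitz function becomes such a loss when its argument is clipped to $[2^{-b},2^b]$. We evaluate $\rho$ at only $O(b/\varepsilon)$ arguments, and relative error $\varepsilon$ in these values suffices.

**Definition 2 (Ratio problem).** Let $Q\subseteq\mathbb R^k$ be simple, let $s\in\{1,2\}$, and let $g_i,q_i$ be polynomials for $i\in[n]$. The feasible set is
$$Q^+=\{x\in Q: q_i(x)>0\text{ for every }i\},$$
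which we assume is nonempty. For each $i$, let $E_i\subseteq\mathbb R^k\times[0,\infty)^{m_i}$ be simple, where $1\le m_i\le m$. Assume that the fibre $E_i(x)=\{e:(x,e)\in E_i\}$ is nonempty for $x\in Q^+$. Define
$$D_i(x)=\inf_{e\in E_i(x)}\|e\|_\infty,\qquad \mathrm{cost}(x)=\sum_{i=1}^n\ \inf_{e\in E_i(x)}\sum_j\rho(e_j).$$
This is a *ratio problem of distortion $K\ge1$* if
$$\frac1K\cdot\frac{g_i(x)}{q_i(x)^s}\le D_i(x)^2\le K\cdot\frac{g_i(x)}{q_i(x)^s}\qquad\text{for all }x\in Q^+,\ i\in[n].\tag{3}$$

In PnP, $E_i(x)$ contains a single number. In bundle adjustment, it contains the error vectors of all placements of $p_i$.

For $S\subseteq[n]$, let
$$Q(S,\Delta)=\{x\in Q:\ \|x\|\le\Delta,\ \ q_i(x)\ge1/\Delta\text{ for every }i\in S\}.$$

**Definition 3 (Cover exponent).** The denominators have *cover exponent* $a\ge1$ if the following holds for every nonempty $S\subseteq[n]$, every $\Delta\ge2^L$ and every $\delta\in(0,1)$. The set $Q(S,\Delta)$ is a union of $|S|^a\cdot\mathrm{poly}(\log\Delta,1/\delta)$ sets $Y$, each satisfying
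$$q_i(x)\le(1+\delta)\,q_i(y)\qquad\text{for all }x,y\in Y,\ i\in S.$$

**Lemma 4 (Simultaneous approximation).** The denominators have cover exponent $1$ in both of the following cases.

1. *Depths:* $q_i(x)=\langle z_i,\psi(x)\rangle$, where $\psi$ maps $Q$ to $\mathbb R^4$.
2. *Distances:* $q_i(x)=\omega_i\|\psi(x)-z_i\|^2$, where $\psi$ maps $Q$ to $\mathbb R^{O(1)}$ and $2^{-O(L)}\le\omega_i\le2^{O(L)}$.

*Proof.* On $Q(S,\Delta)$ we have $1/\Delta\le q_i\le\Delta^{O(1)}$ for $i\in S$.

**Depths.** The vector $(q_i(x))_{i\in S}$ lies in the intersection of the non-negative orthant with a subspace of dimension at most four. This intersection is the cone over a polytope of dimension at most three with at most $|S|$ facets. By Euler's formula, the polytope has a triangulation with $O(|S|)$ simplices. Hence
$$(q_i(x))_{i\in S}=\sum_{l=1}^4\lambda_l(x)v_l,\qquad\lambda_l(x)\ge0,$$
for one of $O(|S|)$ quadruples of non-negative vectors $v_l$. Normalize them so that $\|v_l\|_\infty=1$. Then $\lambda_l(x)\le\Delta^{O(1)}$.

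Put $\mu=\delta/(16\Delta)$. Classify $x$ by its quadruple and by the four integers $\lfloor\log_{1+\delta/4}(\lambda_l(x)+\mu)\rfloor$. The number of classes is as required. For $x,y$ in the same class,
$$q_i(x)\le(1+\delta/4)\big(q_i(y)+4\mu\big)\le(1+\delta/4)^2q_i(y)\le(1+\delta)q_i(y).$$

**Distances.** Classify $x$ by three data:

- the point $z_i$, $i\in S$, nearest to $\psi(x)$;
- the integer $j$ for which this nearest distance lies in $[2^j,2^{j+1})$;
- the cube containing $\psi(x)$ in a fixed grid of cubes of diameter $\delta2^j/4$.

There are $|S|\cdot O(\log\Delta)\cdot\mathrm{poly}(1/\delta)$ classes. Within a class, every distance $\|\psi(x)-z_i\|$ with $i\in S$ varies by a factor of at most $1+\delta/4$. ∎

## 4 Algorithms for Ratio Problems

**Notation.** Let $B\ge L+\log_2n$ be an integer and let $\Delta=2^B$. Write $q_i(x)=\langle\alpha_i,\phi(x)\rangle$, where $\phi(x)\in\mathbb R^N$ is a vector of monomials and $N=O(1)$. Choose $U=\Delta^{O(1)}$ with $U\ge\Delta$ that bounds every $\|\alpha_i\|$, and also bounds $\|\phi(x)\|$ whenever $\|x\|\le\Delta$.

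Let $h$ be the least power of two with
$$2^h>(1+200hU^6)^N.\tag{4}$$
Then $h=O(B)$. Put $\delta=1/(16h^2)$ and $\gamma_j=(1+\delta)^j/\Delta$. Let $\Gamma=O(B^3)$ be the least index with $\gamma_\Gamma>U^2$.

An index $i$ is *stable* on a set $\tau$ if $q_i(x)\le\frac32q_i(y)$ for all $x,y\in\tau$.

### 4.1 Algorithm 1: Freeze

> **Algorithm 1: Freeze$(B)$**
>
> Order $[n]$ uniformly at random, and call Visit$(\{x\in Q:\|x\|\le\Delta\},[n])$.
>
> **Visit$(\tau,C)$:**
> 1. If $\tau$ is empty, or some $i\in C$ has $q_i<1/\Delta$ throughout $\tau$, discard $\tau$ and return.
> 2. Make $\tau$ a node. Let $I(\tau)$ be the indices of $C$ that are stable on $\tau$, and let $C(\tau)=C\setminus I(\tau)$.
> 3. For each $i\in I(\tau)$, find a power of two $\bar q_{\tau,i}$ with $|q_i/\bar q_{\tau,i}-1|\le1/2$ on $\tau$.
> 4. If $C(\tau)$ is empty, mark $\tau$ as *terminal* and return.
> 5. Let $i$ be the first index of $C(\tau)$. Draw a fresh uniform shift $\theta\in\{0,\dots,h-1\}$. Cut $[\gamma_0,\gamma_\Gamma)$ into half-open intervals at the points $\gamma_j$ with $j\equiv\theta\pmod h$.
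> 6. For each resulting interval $J$, call Visit$(\{x\in\tau:q_i(x)\in J\},C(\tau))$.

**Overview.** The algorithm divides the query set into cells until every denominator is nearly constant on each cell. An index is stored at the first node of a path where it becomes stable, and is not examined below that node.

**Intuition.** After the first $t$ random indices have been handled, a cell has only about $n/t$ unstable indices. The random shifts rarely cut a set of the cover in Definition 3, so there are only about $t^a$ cells at that moment.

### 4.2 Algorithm 2: Robust-Fit

> **Algorithm 2: Robust-Fit$(\rho,\varepsilon)$**
> 1. Round $\rho$ up to a step function with $O(b/\varepsilon)$ steps.
> 2. Run Freeze$(B)$ with a sufficiently large $B=O(L+b+\log(n/\varepsilon))$.
> 3. At each node $\tau$, partition $I(\tau)$ by applying Lemma 14 to the coefficient vectors of the polynomials $(g_i/\bar q_{\tau,i}^{\,s})^r$.
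> 4. From each part $J$, draw $T=\mathrm{poly}(K,B,1/\varepsilon)$ independent uniform samples, each of weight $|J|/T$.
> 5. On each terminal cell, minimize the weighted rounded cost of the samples on its root path. Return the query with the smallest such value.

**Overview.** Each node has its own small weighted sample. This sample is shared by all terminal cells below the node.

**Intuition.** Where a denominator is nearly constant, the squared error is comparable to a polynomial. Polynomials of constant degree form a space of constant dimension, so sampling works for them. Thus a small coreset exists on each cell, even when none exists on the whole query set.

## 5 Statements of Main Results

All proofs for this section are in the appendix. In the next three statements, the denominators have cover exponent $a$.

**Lemma 5.** Algorithm 1 takes $n^aB^{O(1)}$ expected time. Its tree has depth less than $h$ and at most $2^{O(B^2)}$ nodes. Moreover:

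1. The terminal cells are contained in $Q^+$ and cover $Q([n],\Delta)$.
2. The sets $I(\tau)$ on the path to a terminal cell partition $[n]$.
3. The numbers $\bar q_{\tau,i}$ exist and lie between $2^{-O(B)}$ and $2^{O(B)}$.

**Theorem 6 (Any loss).** Consider a ratio problem of distortion $K$, a loss of precision $b$, and $\varepsilon\in(0,1)$. In expected time $n^a\cdot\mathrm{poly}(L,b,\log n,K,1/\varepsilon)$ we can compute $x\in Q^+$ such that, with probability at least $1-1/n$,
$$\mathrm{cost}(x)\le(1+\varepsilon)\inf_{Q^+}\mathrm{cost}.$$

**Theorem 7 (High precision).** Let $F=\sum_ig_i/q_i^s$, where every $g_i$ is non-negative on $Q^+$. In expected time $n^a\cdot\mathrm{poly}(L,b,\log n)$ we can compute $x\in Q^+$ with $F(x)\le\inf_{Q^+}F+2^{-b}$. The output is always correct.

### 5.1 Bundle Adjustment

Let $\kappa\ge2$. A tuple of cameras is *$\kappa$-regular* if
$$\|M_j\|,\ \|M_j^{-1}\|,\ \|c_j\|\le\kappa\quad\text{for all }j,\qquad\|c_j-c_l\|\ge1/\kappa\quad\text{for all }j\ne l.$$
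We write $\lesssim$ and $\approx$ for inequality and equality up to factors $\kappa^{O(1)}$.

**Lemma 8.** Consider $m\ge2$ cameras that are $\kappa$-regular, and pixels $u_1,\dots,u_m$ of norm at most $\kappa$. Let $P_j=M_j[\,I\mid-c_j\,]$, and let $H$ be the symmetric $4\times4$ matrix with
$$X^THX=\sum_j\|u_j\times P_jX\|^2.$$
Let $d_j$ be a unit vector parallel to $M_j(c_2-c_1)$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_4$ of $H$ satisfy $\lambda_1\approx\lambda_2\approx1$ and
$$\lambda_3\approx\sum_j\frac{\|u_j\times d_j\|^2}{\|u_j\|^2}+\sum_j\|(c_j-c_1)\times(c_2-c_1)\|^2,\tag{5}$$
$$\lambda_4\approx\inf_{p\in\mathbb R^3}\ \max_j\|\mathrm{proj}(M_j(p-c_j))-u_j\|^2.\tag{6}$$

So the squared error of a track is comparable to $\det H$ divided by the right side of (5). That denominator is a squared distance as in Lemma 4. This leads to our main result.

**Theorem 9.** Fix $m\ge2$. Let $Q$ be a nonempty simple set of $\kappa$-regular $m$-tuples of cameras, and let all pixels have norm at most $\kappa$. Suppose that each track $i$ satisfies one of the following:

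- $V_i=[m]$; or
- for every tuple in $Q$, some three cameras in $V_i$ have centers that span a triangle of area at least $1/\kappa$.

Let $\rho$ be a loss of precision $b$ and let $\varepsilon\in(0,1)$. In expected time
$$n\cdot\mathrm{poly}(L,b,\log n,\kappa,1/\varepsilon)$$
we can compute cameras in $Q$ and points $p_1,\dots,p_n$ such that, with probability at least $1-1/n$, their cost (2) is at most $1+\varepsilon$ times the infimum.

For two calibrated views, take $M_1=I$, $c_1=0$, $M_2\in SO(3)$ and $\|c_2\|=1$. Every pair with distinct centers is equivalent to such a pair under a similarity. A pair with equal centers is obtained in the limit by sending the points to infinity. Theorem 9 therefore approximates the *unrestricted* two-view optimum, and $\kappa$ depends only on the field of view.

### 5.2 Camera Pose

**Theorem 10.**

1. The conclusion of Theorem 6 holds for (1) with $a=K=1$. For $\rho(y)=y^2$, the conclusion of Theorem 7 holds with $a=1$. Both remain true if $[R\mid-t]$ ranges over any simple set of $3\times4$ matrices that contains a feasible camera.
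2. Given nonzero vectors $u_i,u_i'\in\mathbb R^3$, the conclusion of Theorem 7 holds with $a=1$ for the spherical Sampson error
$$\sum_i\frac{\langle u_i',\,t\times Ru_i\rangle^2}{\|u_i'\|^2\,\|t\times Ru_i\|^2+\|u_i\|^2\,\|t\times u_i'\|^2},$$
over the rotations $R$ and unit vectors $t$ at which it is defined.

**Unclipped losses.** For a truncated or Tukey loss $\rho_0$, clipping from above has no effect once $2^b$ exceeds the threshold. For a fixed power of the error, some feasible solution of (1) or (2) has cost $2^{O(L+\log(n\kappa))}$, by Lemmas 13 and 8. So for sufficiently large $b=\Omega(L+\log(n\kappa))$, no error of the output reaches $2^b$. In both cases the unclipped cost of the output is at most $(1+\varepsilon)\mathrm{OPT}+2nm\,\rho_0(2^{-b})$.

### 5.3 Coresets and Missing Observations

**Proposition 11.** Let $\rho(y)=y^2$. The cost of a track is its term in (2), minimized over $p_i$.

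1. For every $C\ge1$ and every power of two $n$, there are $n$ two-view tracks with $O(\log(Cn))$-bit pixels with the following property. If non-negative weights on the tracks preserve the total cost of every $4$-regular camera pair within a factor $C$, then all $n$ weights are positive.
2. Suppose that Theorem 9 held for $m=3$ when tracks may be seen in only two views. Then 3SUM on $n$ integers of $O(\log n)$ bits would have a randomized algorithm with running time $n\log^{O(1)}n$.

## 6 Conclusion and Open Problems

Approximating only the denominators simultaneously gives near-linear global algorithms for PnP and for bundle adjustment with a fixed number of views. The guarantees apply to the error measured in the image.

The results are theoretical. The hidden polynomials have high degree, which grows with $m$, and we have not implemented the algorithms. We do not know whether Theorem 9 holds with polylogarithmic dependence on $\kappa$, or with all reconstructed points constrained to lie in front of the cameras. The case of unknown matching, which [1] treats in the plane, is not addressed here.

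## References

[1] I. Jubran and D. Feldman. Aligning points to lines: Provable approximations. arXiv:1807.08446.

[2] I. Jubran, F. Fares, Y. Alfassi, F. Ayoub and D. Feldman. Newton-PnP: Real-time visual navigation for autonomous toy-drones. arXiv:2203.02686.

[3] R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*, 2nd ed. Cambridge University Press.

[4] A. Vigneron. Geometric optimization and sums of algebraic functions. *ACM Trans. Algorithms*, 2014.

[5] E. Ask, O. Enqvist and F. Kahl. Optimal geometric fitting under the truncated $L_2$-norm. CVPR, 2013.

[6] F. Bugarin, D. Henrion and J.-B. Lasserre. Minimizing the sum of many rational functions. arXiv:1102.4954.

[7] S. Agarwal, M. Chandraker, F. Kahl, D. Kriegman and S. Belongie. Practical global optimization for multiview geometry. ECCV, 2006.

[8] B.-S. Chen, C. E. Eaton and D. M. Rosen. PnP\*: A certifiable solver for Perspective-n-Point. arXiv:2610.31797.

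[9] Z. Zhao et al. Advances in global solvers for 3D vision. arXiv:2602.14662.

[10] D. Nistér, F. Kahl and H. Stewénius. Structure from motion with missing data is NP-hard. ICCV, 2007.

[11] Q. Zhang and T.-J. Chin. Coresets for triangulation. arXiv:1707.05466.

[12] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. SODA, 2012.

[13] C. Musco, C. Musco, D. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.

[14] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.

[15] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

[16] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[17] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

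[18] M. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[19] S. Har-Peled. A replacement for Voronoi diagrams of near linear size. FOCS, 2001.

[20] S. Arya, G. da Fonseca and D. Mount. Optimal approximate polytope membership. SODA, 2017.

[21] A. Ghosh, P. Goldberg and A. Hollender. Computing equilibrium points of electrostatic potentials. Preprint, 2025.

[22] J. Oliensis. Exact two-image structure from motion. *IEEE TPAMI*, 2002.

[23] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[24] S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *J. Symbolic Comput.*, 2010.

## Appendix: Proofs of Main Results

### A.1 Auxiliary Results

We use the following results from real algebraic geometry.

**Fact 12 ([23, Chapters 13–14], [24]).** Consider $\ell$ polynomials of degree at most $d$ in $O(1)$ variables, with $\beta$-bit coefficients.

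1. They realize $\mathrm{poly}(\ell,d)$ sign vectors. All of these, together with a point realizing each, can be computed in $\mathrm{poly}(\ell,d,\beta)$ time.
2. If $\ell,d=O(1)$, quantifiers can be eliminated from a constant-length formula in these polynomials in $\mathrm{poly}(\beta)$ time. The result uses $O(1)$ polynomials of constant degree with $O(\beta)$-bit coefficients.
3. If $d=O(1)$, each realizable sign vector is realized by a point of norm $2^{O(\beta+\log\ell)}$.

**Lemma 13 (Localization).** Let $Z\ne\emptyset$ be the intersection of $Q^+$ with at most $n$ simple sets whose coefficients have $\beta\ge L$ bits. Then $Z$ meets $Q([n],2^B)$ for some $B=O(\beta+\log n)$.

*Proof.* Eliminate the quantifiers of each set separately. Then apply Fact 12(3) to the nonempty set $\{(x,w):x\in Z,\ wq_i(x)\ge1\text{ for all }i\}$. ∎

**Lemma 14 (Balanced parts).** Let $v_i\in\mathbb R^d$, $i\in I$, have $O(B)$-bit entries, where $d=O(1)$ and $|I|\le2^B$. In $|I|B^{O(1)}$ time we can partition $I$ into $O(B)$ parts $J$ such that
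$$\max_{i\in J}\langle v_i,w\rangle^2\le\frac{O(B)}{|J|}\sum_{i\in J}\langle v_i,w\rangle^2\qquad\text{for every }w\in\mathbb R^d.$$

*Proof.* Scale the vectors by a common factor to make them integral. For $J\subseteq I$, let $G_J=\sum_{i\in J}v_iv_i^T$. The leverage scores $\ell_i=v_i^TG_J^+v_i$, $i\in J$, sum to at most $d$ and satisfy $\langle v_i,w\rangle^2\le\ell_i\,w^TG_Jw$. The product $\mathrm{pdet}\,G_J$ of the nonzero eigenvalues is an integer between $1$ and $2^{O(B)}$.

Start with $J=I$. In each round, obtain $J'$ from $J$ by deleting all indices with $\ell_i>2dA/|I|$, where $A$ is chosen below. At most $|I|/(2A)$ indices are deleted. Stop if $G_{J'}$ has the same rank as $G_J$ and $\mathrm{pdet}\,G_{J'}\ge\frac12\mathrm{pdet}\,G_J$. Otherwise continue with $J'$.

The rank drops at most $d$ times, and between drops the product halves $O(B)$ times. So the number of rounds is $O(B)$ regardless of the threshold. Let $A$ be this bound. The final $J'$ then has at least $|I|/2$ elements.

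On their common range, the eigenvalues of $G_{J'}$ relative to $G_J$ are at most $1$ and have product at least $1/2$. Hence $G_J\preceq2G_{J'}$, and for $i\in J'$,
$$\langle v_i,w\rangle^2\le\frac{4dA}{|I|}\,w^TG_{J'}w.$$
Output $J'$ and recurse on $I\setminus J'$. ∎

### A.2 Proof of Lemma 5

**Correctness.** If $i\in I(\tau)$, then $q_i\ge1/\Delta$ somewhere on $\tau$, because $\tau$ was not discarded. Stability gives $\inf_\tau q_i\ge1/(2\Delta)$. The power of two with $\bar q/2\le\inf_\tau q_i<\bar q$ satisfies Step 3. This proves (3). Statement (2) holds by construction, and it follows that terminal cells lie in $Q^+$. A cell containing a point of $Q([n],\Delta)$ is never discarded, and every denominator at that point lies in $[\gamma_0,\gamma_\Gamma)$. This proves (1).

**Step 1: the depth.** Suppose that $\tau_0\supseteq\dots\supseteq\tau_h$ is a path from the root, where $\tau_{l-1}$ was split on $i_l$. Fix $x\in\tau_h$ and define
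$$v_l=\frac{\alpha_{i_l}}{q_{i_l}(x)},\qquad G_l=\frac{I}{200U^2}+\sum_{j\le l}v_jv_j^T.$$
Since $q_{i_l}(x)\ge1/\Delta$, we have $\|v_l\|\le U^2$.

The index $i_l$ is not stable on $\tau_{l-1}$. So some $y\in\tau_{l-1}$ has $|q_{i_l}(y)/q_{i_l}(x)-1|>1/5$. With $w=\phi(y)-\phi(x)$, this says that $|\langle v_l,w\rangle|>1/5$.

For $j<l$, the values $q_{i_j}(x)$ and $q_{i_j}(y)$ lie in one interval, whose endpoints have ratio at most $(1+\delta)^h\le1+1/(8h)$. So $|\langle v_j,w\rangle|\le1/(8h)$. As $\|w\|\le2U$,
$$w^TG_{l-1}w\le\frac1{50}+\frac1{64h}<\frac1{25}<\langle v_l,w\rangle^2.$$
By Cauchy–Schwarz, $v_l^TG_{l-1}^{-1}v_l>1$, and therefore $\det G_l\ge2\det G_{l-1}$. It follows that
$$2^h\le\det G_h/\det G_0\le(1+200hU^6)^N,$$
which contradicts (4). Hence the depth is less than $h$.

A node is thus described by fewer than $h$ pairs of an index and a grid interval. Let $Z=2^{O(B^2)}$ be the number of such descriptions. It bounds the number of nodes.

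**Step 2: the number of cells.** Build the same tree in $n$ stages. Stage $t$ splits every current cell $\tau$ whose list $C(\tau)$ contains the $t$th index of the random order. Let $S_t$ be the set of the first $t$ indices, and let $\mathcal L_t$ be the set of unsplit nodes after stage $t$. For $\tau\in\mathcal L_t$, the list $C(\tau)$ is exactly the set of indices that are unstable on $\tau$, and it is disjoint from $S_t$. In particular, $\tau\subseteq Q(S_t,2\Delta)$.

Fix the order and $t\ge1$. Cover $Q(S_t,2\Delta)$ by $t^aB^{O(1)}$ sets $Y$ as in Definition 3, with accuracy $\delta/2$. For $i\in S_t$, the interval $[\inf_Yq_i,\sup_Yq_i]$ contains at most one grid point $\gamma_j$. A split on $i$ therefore produces at most two children that meet $Y$, and it produces two with probability at most $1/h$.

The shifts are fresh at each node. By induction on the remaining depth, the expected number of cells of $\mathcal L_t$ that meet $Y$ is at most $(1+1/h)^h<3$. Every cell meets some $Y$, so
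$$\mathbb E|\mathcal L_t|\le t^aB^{O(1)}.$$

**Step 3: the lists.** Let $\Lambda=\ln(Z^2n^2)=O(B^2)$. A fixed set of more than $\Lambda n/t$ indices misses $S_t$ with probability at most $e^{-\Lambda}$. Take a union bound over the $Z$ descriptions. Except with probability $1/(Zn^2)$, every $\tau\in\mathcal L_t$ has $|C(\tau)|\le\Lambda n/t$. In all cases $\sum_{\tau\in\mathcal L_t}|C(\tau)|^2\le Zn^2$. Hence
$$\mathbb E\sum_{\tau\in\mathcal L_t}|C(\tau)|^2\le1+(\Lambda n/t)^2\,\mathbb E|\mathcal L_t|\le n^2t^{a-2}B^{O(1)}.$$

**Step 4: the running time.** Each test in Visit concerns $O(B)$ polynomials in at most $2k$ variables with $B^{O(1)}$-bit coefficients. By Fact 12, the root takes $nB^{O(1)}$ time, and creating all children of $\tau$ takes $|C(\tau)|B^{O(1)}$ time.

Given the first $t$ stages, a cell $\tau\in\mathcal L_t$ is split in the next stage with probability $|C(\tau)|/(n-t)$. So the expected sum of $|C(\tau)|$ over all split nodes is
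$$\sum_{t=0}^{n-1}\frac{\mathbb E\sum_{\tau\in\mathcal L_t}|C(\tau)|^2}{n-t}\le n+n^aB^{O(1)}\sum_{t=1}^{n-1}\frac{n}{t(n-t)}\le n^aB^{O(1)}.$$
Here we used $t^{a-1}\le n^{a-1}$ and $\log_2n\le B$. ∎

### A.3 Proof of Theorem 6

**Rounding.** Choose $O(b/\varepsilon)$ breakpoints from $2^{-b}$ to $2^b$, with consecutive ratios at most $1+\varepsilon$ and with $O(b+\log(1/\varepsilon))$ bits each. Add a final breakpoint $\infty$, and put $\rho(\infty)=\rho(2^b)$. For a vector $\nu$ of $m_i$ breakpoints, define the simple set
$$A_{i,\nu}=\{x:\text{some }e\in E_i(x)\text{ satisfies }e\le\nu\text{ coordinatewise}\}.$$
The rounded cost of item $i$ is
$$f_i(x)=\min\Big\{\sum_j\rho(\nu_j):x\in A_{i,\nu}\Big\}.$$
Then $\mathrm{cost}\le\sum_if_i\le(1+\varepsilon)^r\mathrm{cost}$ on $Q^+$. Since $\rho$ is continuous, we also have
$$\rho(D_i)\le f_i\le2^rm\,\rho(D_i).\tag{7}$$
By Fact 12, the vector $(f_1(x),\dots,f_n(x))$ takes only $2^{O(B)}$ values.

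**Localization.** Take a minimizer of $\sum_if_i$ on $Q^+$. For each $i$, let $\nu^{(i)}$ attain $f_i$ at this point. Every point of $Q^+\cap\bigcap_iA_{i,\nu^{(i)}}$ is also a minimizer. By Lemma 13, one of them lies in $Q([n],\Delta)$, and hence in a terminal cell.

**Sampling.** Fix a node $\tau$, a part $J\subseteq I(\tau)$, and $x\in\tau\cap Q^+$. Put
$$y_i=\big(g_i(x)/\bar q_{\tau,i}^{\,s}\big)^r,\qquad y=\max_{i\in J}y_i,\qquad\chi(v)=\rho\big(v^{1/(2r)}\big).$$
By (3), $D_i(x)^2$ is within a factor $4K$ of $g_i(x)/\bar q_{\tau,i}^{\,s}$. By (7), $f_i(x)$ is then within a factor $(2K)^{O(1)}$ of $\chi(y_i)$.

The function $\chi$ is $2$-log-Lipschitz. So if $y>0$, then $\chi(y_i)\ge(y_i/y)^2\chi(y)$. Each $y_i$ is the inner product of a coefficient vector with the monomials of $x$, and Lemma 14 gives
$$\sum_{i\in J}\chi(y_i)\ge\frac{|J|}{O(B)}\,\chi(y).$$
This also holds when $y=0$. Consequently,
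$$\max_{i\in J}f_i(x)\le\frac{K'}{|J|}\sum_{i\in J}f_i(x),\qquad K'=\mathrm{poly}(K,B).$$

By Chernoff's bound, the weighted sample estimates $\sum_{i\in J}f_i(x)$ within a factor $1\pm\varepsilon$, except with probability $2\exp(-\varepsilon^2T/(3K'))$. Take a sufficiently large $T=O(K'B^2/\varepsilon^2)$. A union bound over the $2^{O(B^2)}$ parts and the $2^{O(B)}$ cost vectors shows that all estimates hold simultaneously with probability at least $1-1/n$.

**Minimization.** By Lemma 5(2), the samples on the path to a terminal cell now estimate $\sum_if_i$ within $1\pm\varepsilon$ throughout that cell. There are $\mathrm{poly}(K,B,1/\varepsilon)$ such samples. Membership in the cell and the value of the estimate are determined by the signs of $\mathrm{poly}(K,B,1/\varepsilon)$ polynomials. Fact 12(1) therefore performs Step 5 in $\mathrm{poly}(K,B,1/\varepsilon)$ time per cell. The output satisfies
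$$\mathrm{cost}(x)\le\sum_if_i(x)\le\frac{(1+\varepsilon)^{r+1}}{1-\varepsilon}\inf_{Q^+}\mathrm{cost}.\tag{8}$$
The expected number of nodes and the expected total size of the sets $I(\tau)$ are bounded by the running time in Lemma 5. Rescaling $\varepsilon$ completes the proof. ∎

### A.4 Proof of Theorem 7

Lemma 13 with $Z=Q^+$ shows that $\inf F\le2^{O(L+\log n)}$. Take $x^*\in Q^+$ with $F(x^*)\le\inf F+2^{-b-2}$. Round its $i$th term up to a multiple $\nu_i$ of $2^{-b-2-\lceil\log_2n\rceil}$. The terms are non-negative, so each $\nu_i$ has $O(L+b+\log n)$ bits. Apply Lemma 13 to the constraints $g_i\le\nu_iq_i^s$. For a sufficiently large $B=O(L+b+\log n)$, it gives $x_0\in Q([n],2^B)$ with
$$F(x_0)\le\inf F+2^{-b-1}.$$

Run Freeze$(B)$. For $i\in I(\tau)$, write $\bar q=\bar q_{\tau,i}$. On $\tau$ we have
$$\frac{g_i}{q_i^s}=\frac{g_i}{\bar q^{\,s}}\sum_{j\ge0}\binom{j+s-1}{j}\Big(1-\frac{q_i}{\bar q}\Big)^j.$$
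Here $|1-q_i/\bar q|\le1/2$ and $|g_i|/\bar q^{\,s}\le2^{O(B)}$. Truncating after $O(B)$ terms gives an error of at most $2^{-b-3}/n$.

Add the truncated series at each node, and then add these sums along each root path. Every terminal cell obtains a polynomial $\tilde F$ of degree $O(B)$, with $B^{O(1)}$-bit coefficients, such that $|\tilde F-F|\le2^{-b-3}$ on the cell.

For each terminal cell, use binary search and Fact 12(1) to find the least multiple $\nu$ of $2^{-b-3}$ for which some point of the cell has $\tilde F\le\nu$. Return such a point $x$ from a cell with the smallest $\nu$. Then
$$F(x)\le F(x_0)+3\cdot2^{-b-3}\le\inf F+2^{-b}.$$
The work is $B^{O(1)}$ per node and per stored index, so Lemma 5 gives the time bound. ∎

### A.5 Proof of Lemma 8

Let $w_j$ be the unit vector in the direction $M_j^{-1}u_j$. The viewing line of $u_j$ corresponds to the plane
$$\Lambda_j=\mathrm{span}\{(c_j,1),(w_j,0)\}\subset\mathbb R^4,$$
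which is the preimage of $\mathbb Ru_j$ under $P_j$. The three singular values of $P_j$ are $\approx1$. Hence
$$\|u_j\times P_jX\|\approx\mathrm{dist}(P_jX,\mathbb Ru_j)\approx\mathrm{dist}(X,\Lambda_j).\tag{9}$$
This gives $\lambda_1\lesssim1$. Restricting to $\Lambda_1^\perp$ gives $\lambda_2\gtrsim1$.

**Proof of (6).** Let $D^2$ be the right side of (6). By continuity, we may take the infimum over all $X\in\mathbb R^4$ with nonzero depths $(P_jX)_3$, using the errors $e_j(X)=\|\mathrm{proj}(P_jX)-u_j\|$. For a unit vector $X$,
$$\|u_j\times P_jX\|=|(P_jX)_3|\cdot\|u_j\times(\mathrm{proj}(P_jX)-u_j)\|\lesssim e_j(X).$$
Thus $\lambda_4\lesssim D^2$.

Next we show that $D\lesssim1$. The third row of $M_j$ has norm at least $1/\kappa$. So a uniformly random unit vector $y\in\mathbb R^3$ has $|(M_jy)_3|<1/(2m\kappa)$ with probability at most $1/(2m)$. Some $y$ avoids all $m$ of these events, and then $X=(y,0)$ has errors $\lesssim1$.

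It remains to prove $D\lesssim\sigma$ whenever $\sqrt{\lambda_4}<\sigma\le\kappa^{-C}$, where $C$ is a large constant. Let $X=(y,t)$ be a unit eigenvector for $\lambda_4$. For $j\ne l$,
$$|t|\le\kappa\big(\|y-tc_j\|+\|y-tc_l\|\big),\qquad\|y\|\le\|y-tc_j\|+\kappa|t|.$$
Hence $\|P_jX\|+\|P_lX\|\gtrsim1$. If $l$ minimizes $\|P_lX\|$, it follows that $\|P_jX\|\gtrsim1$ for every $j\ne l$.

By (9), there is $X'\in\Lambda_l$ with $\|X'-X\|\lesssim\sigma$. After a small perturbation inside $\Lambda_l$, we may assume that $P_lX'\ne0$. Then $P_lX'$ is a nonzero multiple of $u_l$, so $e_l(X')=0$.

For $j\ne l$, (9) gives $P_jX'=\alpha u_j+\zeta$ with $\|\zeta\|\lesssim\sigma$. For large $C$, we have $|\alpha|\gtrsim1$ and $|\zeta_3|\le|\alpha|/2$. Therefore
$$e_j(X')=\frac{\|\zeta-\zeta_3u_j\|}{|\alpha+\zeta_3|}\lesssim\sigma.$$

**Proof of (5).** For two planes in $\mathbb R^4$, let $\mathrm{gap}(W,W')$ be the largest distance from a unit vector of $W$ to $W'$. This equals the norm of the difference of their orthogonal projections, so it is a metric. By the Courant–Fischer theorem and (9),
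$$\sqrt{\lambda_3}\approx\min_{\dim W=2}\ \max_j\ \mathrm{gap}(W,\Lambda_j).$$

Let $\Lambda_0=\mathrm{span}\{(c_1,1),(c_2,1)\}$. By regularity, the displayed bases of $\Lambda_0$ and of each $\Lambda_j$ have singular values $\approx1$. If $W$ is within gap $\theta$ of both $\Lambda_1$ and $\Lambda_2$, then both basis vectors of $\Lambda_0$ are within distance $\lesssim\theta$ of $W$. So $\mathrm{gap}(\Lambda_0,W)\lesssim\theta$. By the triangle inequality, $W=\Lambda_0$ attains the minimum up to a factor $\kappa^{O(1)}$. Hence
$$\sqrt{\lambda_3}\approx\max_j\Big(\mathrm{dist}((c_j,1),\Lambda_0)+\mathrm{dist}((w_j,0),\Lambda_0)\Big).$$

As in (9), $\mathrm{dist}((y,t),\Lambda_0)\approx\|(y-tc_1)\times(c_2-c_1)\|$. Finally, the identity $Mv\times Mw=\det(M)M^{-T}(v\times w)$ gives
$$\|w_j\times(c_2-c_1)\|\approx\|u_j\times d_j\|/\|u_j\|.$$
Substituting these two estimates proves (5). ∎

### A.6 Proof of Theorem 9

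Add the vectors $d_1,\dots,d_m$ to the query, with the constraints $\|d_j\|=1$ and $d_j\times M_j(c_2-c_1)=0$. The query set remains simple.

Let $E_i(x)$ consist of the error vectors of track $i$ over all placements of $p_i$, with each entry raised to at least $2^{-b}$. This set is simple. Raising the entries does not change their loss, so $\mathrm{cost}(x)$ is the infimum of (2) over the points.

Let $H_i$ be the matrix of Lemma 8 for the views $V_i$, and put $\xi=4^{-b}$. By that lemma,
$$D_i^2\approx\lambda_4+\xi\approx\frac{\det(H_i+\xi I)}{\lambda_3+\xi}.$$

If $V_i=[m]$, let $q_i^0$ be the right side of (5), let $\omega_i=\prod_j\|u_{ij}\|^2$, and set
$$g_i=\omega_i\det(H_i+\xi I),\qquad q_i=\omega_i(q_i^0+\xi).$$
Otherwise, apply (5) with the three cameras of the assumed triangle numbered first. It gives $\lambda_3\approx1$, and we set $g_i=\det(H_i+\xi I)$ and $q_i=1$.

These polynomials have constant degree and $O(L+b)$-bit coefficients, and every $q_i$ is positive on $Q$. We have obtained a ratio problem with $s=1$ and $K=\kappa^{O(1)}$.

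Unit vectors satisfy $\|v\times d\|^2=\frac12\|vv^T-dd^T\|_F^2$. So each nonconstant denominator equals $\omega_i\|\psi(x)-z_i\|^2$, where
$$\psi(x)=\Bigg(\Big(\frac{d_jd_j^T}{\sqrt2}\Big)_{j\in[m]},\ \sqrt{\xi+\sum_j\|(c_j-c_1)\times(c_2-c_1)\|^2}\Bigg),\qquad z_i=\Bigg(\Big(\frac{u_{ij}u_{ij}^T}{\sqrt2\,\|u_{ij}\|^2}\Big)_{j\in[m]},\ 0\Bigg).$$
Constant denominators do not affect a cover. By Lemma 4, the cover exponent is $1$, and Theorem 6 computes the cameras $x$.

The algebraic point $x$ is computed within one terminal cell, so its description has size $\mathrm{poly}(\kappa,B,1/\varepsilon)$. For each track, try every breakpoint vector $\nu$ and use Fact 12(1) to find a point $p_i$ whose total loss is at most $f_i(x)$. This takes $n\cdot\mathrm{poly}(\kappa,B,1/\varepsilon)$ time, and (8) gives the guarantee. ∎

### A.7 Proof of Theorem 10

For (1), let $P$ be the camera matrix and $\hat p_i=(p_i,1)$. Set $q_i=(P\hat p_i)_3$, $g_i=\|P\hat p_i-q_iu_i\|^2$ and $s=2$. The squared reprojection error is exactly $g_i/q_i^2$, and $Q^+$ is the set of cameras with all points in front. The denominators are depths as in Lemma 4, with $\psi$ the third row of $P$.

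For (2), let $v_i=u_i/\|u_i\|$ and $v_i'=u_i'/\|u_i'\|$, and take $s=1$. The $i$th denominator equals
$$\tfrac12\|u_i\|^2\|u_i'\|^2\Big(\|R^Ttt^TR-v_iv_i^T\|_F^2+\|tt^T-v_i'v_i'^T\|_F^2\Big),$$
which is a weighted squared distance as in Lemma 4. The claims follow from Theorems 6 and 7. ∎

### A.8 Proof of Proposition 11

We omit the third coordinate of pixels. Consider two cameras with identity matrices whose centers differ by a nonzero multiple of $(\xi,\theta,1)$. The two images of a scene point are collinear with the epipole $(\xi,\theta)$, and such pairs of images are dense among all pairs collinear with it.

So the cost of a track with pixels $(a,0)$ and $(a',0)$ is the least sum of their squared distances to a line through the epipole. This is the smaller eigenvalue of their scatter matrix about the epipole, which lies between $\det/\mathrm{trace}$ and twice that value. Hence the cost lies in $[\theta^2\beta,\,2\theta^2\beta]$, where
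$$\beta=\frac{(a-a')^2}{(a-\xi)^2+(a'-\xi)^2+2\theta^2}.\tag{10}$$

**Proof of (1).** Let $a_i=i/n$ and $a_i'=a_i+\theta$, where $\theta$ is the largest power of two with $\theta^2<1/(18C^2n^3)$. At the query $\xi=a_i$, track $i$ has $\beta=1/3$, and every other track has $\beta\le n^2\theta^2$. So the total cost lies in $[\theta^2/3,\theta^2]$, and the weight of track $i$ is at most $3C$. This holds for every $i$.

If track $i$ had weight zero, the weighted cost at $\xi=a_i$ would be at most $6Cn^3\theta^4<\theta^2/(3C)$. This is a contradiction.

**Proof of (2).** After shifting and scaling, a 3SUM instance consists of nonempty sets $A_1,A_2,A_3\subset[0,1]$ of multiples of $1/W$, where $W=n^{O(1)}$ is a power of two. It asks whether $a_1+a_2=2a_3$ for some $a_l\in A_l$.

Let $\eta\le1/4$ be a power of two, and put $\theta=\eta/(64W)$. Let $Q$ consist of the triples of cameras with identity matrices and centers
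$$0,\qquad(\xi_1,\theta,1),\qquad(\xi_1+\xi_2,2\theta,2),\qquad\text{where }\xi_1,\xi_2\in[0,1].$$
These triples are $4$-regular. The three pairs of views have epipoles $(\xi_l,\theta)$ for $l=1,2,3$, where $\xi_3=(\xi_1+\xi_2)/2$.

For each $l$, consider the maximal dyadic intervals $J\subseteq[0,1]$ with $|J|\le\eta\,\mathrm{dist}(J,A_l)$. Keep those that contain a point at distance at least $1/(8W)$ from $A_l$. Every kept interval has $\mathrm{dist}(J,A_l)\ge1/(16W)$. By maximality, it also has $|J|\ge\eta\,\mathrm{dist}(J,A_l)/3\ge\theta$.

There are $O(1/\eta)$ kept intervals per element of $A_l$ and per dyadic scale of distance. So there are $O(n\log W/\eta)$ in total, and repeated bisection finds them in near-linear time. For each kept $J=[a,a']$, create the track $(a,0),(a',0)$ in the $l$th pair of views.

If $\xi_l\in A_l$, then (10) gives
$$\sum_J\beta_J\le\sum_J\frac{|J|^2}{\mathrm{dist}(\xi_l,J)^2}\le\eta\sum_J\frac{|J|}{\mathrm{dist}(\xi_l,J)}=O(\eta\log W).$$
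The last step compares the sum with the integral of $1/|y-\xi_l|$ over the distances from $1/(16W)$ to $1$. Choose a sufficiently small $\eta=\Theta(1/\log W)$. A yes-instance then has optimum at most $\theta^2/8$.

On the other hand, if $\mathrm{dist}(\xi_l,A_l)\ge1/(8W)$, then $\xi_l$ lies in a kept interval. Its track has $\beta\ge1/3$, so the cost is at least $\theta^2/3$.

Run the assumed algorithm with $\varepsilon=1/2$ and a sufficiently large $b=O(\log n)$. On a yes-instance, with high probability, it returns cameras of cost below $\theta^2/3$. Each $\xi_l$ is then within $1/(8W)$ of its nearest element $a_l\in A_l$. So $|a_1+a_2-2a_3|<1/W$, which forces $a_1+a_2=2a_3$. Checking this equation decides the instance. ∎
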